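# On the simultaneous sharpness of the McDiarmid–Rio inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a centered function of $n$ independent variables with differences bounded by 1, Rio bounded the probability of exceeding $nx$ by $\exp(-n\ell^*(x))$. At any one fixed level $x\in(0,1)$, a binomial variable attains this bound up to a power of $n$. We prove that no sequence of functions does so at two distinct fixed levels: a term of order $\sqrt n$ is lost in the exponent. We characterize the attainable losses at this order by a condition on the Brownian bridge. A Kolmogorov–Smirnov statistic asymptotically minimizes the largest loss, measured as a shift of the deviation, and all minimizing sequences share its non-Gaussian limit law. The proofs rest on a nonasymptotic comparison inequality, which holds for arbitrary difference bounds.

**Keywords:** McDiarmid inequality; Large deviations; Kolmogorov–Smirnov statistic; Slepian inequality.

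**AMS MSC:** 60E15; 60F10.

## 1 Introduction

Fix positive numbers $\Delta=(\Delta_1,\dots,\Delta_n)$, which we call diameters. We denote by $\mathcal Z(\Delta)$ the class of *centered* random variables $Z=f(X_1,\dots,X_n)$, where the $X_i$ are independent, $f$ is measurable, and a change of the $i$th argument alone changes $f$ by at most $\Delta_i$. When all the diameters equal 1 we write $\mathcal Z_n$. Put
$$\sigma_n^2=\Delta_1^2+\dots+\Delta_n^2\quad\text{and}\quad\bar\Delta=\max_i\Delta_i .$$
The class contains the centered separately Lipschitz functions considered in [12]. Conversely, by conditioning on finite partitions, each of its members is an $L^1$ limit of such functions on finite metric spaces.

McDiarmid's inequality [8] follows from the bound $\log\mathbb E e^{tZ}\le\sigma_n^2t^2/8$. Rio [12, Lemma 4.1] sharpened this to
$$\log\mathbb E e^{tZ}\le L(t):=\ell(\Delta_1t)+\dots+\ell(\Delta_nt)\quad\text{for }t>0,\tag{1.1}$$
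where $\ell(t)$ is the maximum over $r\in[0,1]$ of $\gamma(r,t)=\log(1+r(e^t-1))-rt$. The maximum is reached at
$$r_t=\frac1t-\frac1{e^t-1},\tag{1.2}$$
which decreases strictly from $1/2$ to $0$ on $(0,\infty)$. All the tail bounds of [12] are derived from (1.1). In particular, with $\ell^*(x)=\sup_{t>0}(tx-\ell(t))$,
$$\mathbb P(Z\ge nx)\le\exp(-n\ell^*(x))\quad\text{for }Z\in\mathcal Z_n.\tag{1.3}$$
We parametrize the levels $x\in(0,1)$ by $x_t=\ell'(t)$, $t>0$, so that $\ell^*(x_t)=tx_t-\ell(t)$.

Much is known about one level at a time. Bentkus [3] and Pinelis [10] obtained bounds by Gaussian tails. Owhadi et al. [9] computed the optimal bound for $n\le3$, and Dzindzalieta [5] reduced the search for extremal functions to distance functions. Exact exponents in product spaces were found by Alon, Boppana and Spencer [1] and by Yu [15]. For a given $t$, the centered binomial variable with parameters $n$ and $r_t$ gives equality in (1.1), and it attains (1.3) at $x_t$ up to a power of $n$.

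However, this binomial variable depends on $t$, and it is exponentially far from (1.3) at every other level. In an application the function is given, while the level varies. We therefore ask how close *a single function* can come to (1.1) and (1.3).

At first order the answer is classical: $\ell^*$ is also the large deviations rate function of the Kolmogorov–Smirnov statistic. See Bahadur [2], and Reeve [11] for a nonasymptotic upper bound. But that statistic has a mean of order $\sqrt n$, so centering it costs a factor $e^{-c\sqrt n}$. We show that a loss of this size is unavoidable, and we compute it. For instance, for fixed $0<s<t$,
$$\sup_{Z\in\mathcal Z_n}\mathbb P(Z\ge nx_s)\,\mathbb P(Z\ge nx_t)=\exp\Big(-n\ell^*(x_s)-n\ell^*(x_t)-c(s,t)\sqrt n+O(n^{1/3})\Big),\tag{1.4}$$
with an explicit $c(s,t)>0$. No bound on $\sup_Z\mathbb P(Z\ge nx)$, not even the optimal one, can yield the term in $\sqrt n$.

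Section 2 describes, for unit diameters, the losses of order $\sqrt n$ that can be attained on an arbitrary set of levels. It also shows that small losses constrain the limit law of $Z/\sqrt n$. Section 3 states the underlying nonasymptotic comparison for general diameters. These results are proved in Section 4. In Section 5 we prove (1.4), together with an estimate for the Laplace transform that is uniform in $n$, $s$ and $t$.

## 2 The case of unit diameters

For $Z$ in $\mathcal Z(\Delta)$ and $t>0$, we define the deficit of $Z$ by
$$\delta_Z(t)=t^{-1}\big(L(t)-\log\mathbb Ee^{tZ}\big).\tag{2.1}$$
This is the shift that must be added to $Z$ to get equality in (1.1). For $Z$ in $\mathcal Z_n$, we define the tail deficit $\rho_Z(t)$, possibly infinite, by
$$\mathbb P(Z\ge nx_t)=\exp\big(-n\ell^*(x_t)-t\rho_Z(t)\big).\tag{2.2}$$
By Markov's inequality and (1.1), $\rho_Z\ge\delta_Z\ge0$. From now on, $B$ is a standard Brownian bridge on $[0,1]$.

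**Theorem 2.1.** *Let $T$ be a nonempty subset of $(0,\infty)$, let $a:T\to[0,\infty)$ be any function, and set*
$$G_a=\sup_{t\in T}\big(B(r_t)-a(t)\big).$$

*(a) The following statements are equivalent.*

- *(i) There are $Z_n\in\mathcal Z_n$ with $\limsup_n n^{-1/2}\rho_{Z_n}(t)\le a(t)$ for every $t\in T$.*
- *(ii) There are $Z_n\in\mathcal Z_n$ with $\limsup_n n^{-1/2}\delta_{Z_n}(t)\le a(t)$ for every $t\in T$.*
- *(iii) $\mathbb EG_a\le0$.*

*(b) For any sequence as in (i) or (ii), every subsequential limit in law of $Z_n/\sqrt n$ stochastically dominates $G_a$. If $\mathbb EG_a=0$, then $Z_n/\sqrt n$ converges in law to $G_a$.*

We next take $a$ constant. Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$. Define
$$N_n(r)=\sum_{i=1}^n\mathbf 1_{U_i<r},\qquad K_n=\sup_{0<r<1/2}\big(N_n(r)-nr\big),$$
$$\kappa=\mathbb E\sup_{0\le r\le1/2}B(r)=\frac{2+\pi}{4\sqrt{2\pi}}\simeq0.5128.\tag{2.3}$$
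Thus $K_n$ is the one-sided Kolmogorov–Smirnov statistic over half of the unit interval.

**Corollary 2.1.** *(a) For any $c<\kappa$, there are a finite set $T\subset(0,\infty)$ and an integer $n_0$ with the following property. For every $n\ge n_0$ and every $Z\in\mathcal Z_n$, some $t\in T$ satisfies $\delta_Z(t)\ge c\sqrt n$, and hence*
$$\mathbb P(Z\ge nx_t)\le\exp\big(-n\ell^*(x_t)-ct\sqrt n\big).$$

*(b) The variable $Z=K_n-\mathbb EK_n$ belongs to $\mathcal Z_n$ and satisfies $\sup_{t>0}\delta_Z(t)\le\kappa\sqrt n+O(\log n)$. For every fixed $t>0$,*
$$\mathbb P(Z\ge nx_t)\ge\exp\big(-n\ell^*(x_t)-\kappa t\sqrt n-O(\log n)\big).$$

*(c) Consequently*
$$\lim_{n\to\infty}n^{-1/2}\inf_{Z\in\mathcal Z_n}\ \sup_{t>0}\delta_Z(t)=\kappa .$$
*If $Z_n\in\mathcal Z_n$ and $n^{-1/2}\sup_t\delta_{Z_n}(t)\to\kappa$, then $Z_n/\sqrt n$ converges in law to $\sup_{[0,1/2]}B-\kappa$.*

Functions that satisfy a central limit theorem stay further from the bound.

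**Corollary 2.2.** *Let $Z_n\in\mathcal Z_n$, and suppose that $Z_n/\sqrt n$ converges in law to $N(0,v)$ with $v\ge0$. If $\delta_{Z_n}(t)=O(\sqrt n)$, then $v=r_t(1-r_t)$. Hence there is at most one level $x\in(0,1)$ at which the sequence attains (1.3) up to a factor $e^{-O(\sqrt n)}$.*

## 3 The general case: a comparison inequality

The diameters are now arbitrary. We realize the extremal sums for all values of $t$ on the same uniform variables, by setting
$$S(t)=\sum_{i=1}^n\Delta_i\,b_{\Delta_it}(U_i),\quad\text{where}\quad b_s(u)=\mathbf 1_{u<r_s}-r_s.\tag{3.1}$$
Then $\log\mathbb Ee^{tS(t)}=L(t)$. For unit diameters, $S(t)=N_n(r_t)-nr_t$. Our examples are suprema of this process.

**Proposition 3.1.** *Let $T\subset(0,\infty)$ be nonempty and let $a:T\to\mathbb R$ be bounded below. Set $M_a=\sup_{t\in T}(S(t)-a(t))$. Then $Z=M_a-\mathbb EM_a$ belongs to $\mathcal Z(\Delta)$, and*
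$$\delta_Z(t)\le a(t)+\mathbb EM_a\quad\text{for every }t\in T.\tag{a}$$
*For $T=(0,\infty)$ and $a=0$, this single variable satisfies*
$$L(t)-2\sigma_nt\le\log\mathbb Ee^{tZ}\le L(t)\quad\text{for every }t>0.\tag{b}$$

Thus deficits at most $a$ can be attained as soon as $\mathbb EM_a\le0$. Our main result is a converse.

**Theorem 3.1.** *Let $Z\in\mathcal Z(\Delta)$, and let $T\subset(0,\infty)$ be a finite set with $m\ge1$ elements and least element $\tau$. Then*
$$\mathbb E\max_{t\in T}\big(S(t)-\delta_Z(t)\big)\le\varepsilon_T:=3\Big(\frac{\sigma_n^2\log^2m}{\tau}\Big)^{1/3}+6\bar\Delta\log m.\tag{a}$$
*Moreover, for any $\lambda\ge6\bar\Delta$, any real $z$ and any $u>0$,*
$$\mathbb P(Z\ge z-u)\ge\mathbb P\Big(\max_{t\in T}\Big(S(t)-\delta_Z(t)-\frac{3\sigma_n^2}{t\lambda^2}\Big)\ge z\Big)-(m+1)e^{-u/(4\lambda)}.\tag{b}$$

**Remark 3.1.** For $m=1$, part (a) says that $\delta_Z(t)\ge0$, which is exactly (1.1). For general $m$, part (a) and Proposition 3.1 give
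$$\mathbb E\max_{t\in T}S(t)-\varepsilon_T\ \le\ \inf_{Z\in\mathcal Z(\Delta)}\max_{t\in T}\delta_Z(t)\ \le\ \mathbb E\max_{t\in T}S(t).\tag{3.2}$$

The following example shows that the exponent $1/3$ in (a) cannot be lowered. We use the identity $1+r_t(e^t-1)=(e^t-1)/t$, which gives
$$\ell(t)-\gamma(r_t+d,t)=td-\log(1+td)\quad\text{whenever }r_t+d\in[0,1].\tag{3.3}$$

**Example 3.1.** Take unit diameters, $Z=S(1)$ and $T=\{1,t\}$, where $t>1$ is defined by $h:=r_1-r_t=n^{-1/3}/2$. Then $\delta_Z(1)=0$, and (3.3) gives $\delta_Z(t)\le nth^2/2$. The difference $S(1)-S(t)$ is a centered binomial variable with parameters $n$ and $h$. So the left side of (a) is at least
$$\tfrac12\mathbb E|S(1)-S(t)|-\tfrac12nth^2=\Big(\frac1{2\sqrt\pi}-\frac18+o(1)\Big)n^{1/3},$$
which exceeds $n^{1/3}/7$ for large $n$.

## 4 Proofs for Sections 2 and 3

Theorem 3.1 is an analogue of the Gaussian comparison inequalities of Slepian [13] and Sudakov–Fernique. Its proof uses Lindeberg's replacement method and the smooth maximum employed by Chatterjee [4]. It also uses the following rearrangement inequality of Lorentz [7] (see also Tchen [14]). Let $F$ be of class $C^2$ on $\mathbb R^m$, with $\partial_i\partial_jF\le0$ for $i\ne j$. Let $Y$ be a bounded random vector, and let $Y_i^*$ be the nonincreasing function on $(0,1)$ with the same law as $Y_i$. Then
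$$\mathbb EF(Y)\ge\int_0^1F\big(Y_1^*(u),\dots,Y_m^*(u)\big)\,du.\tag{4.1}$$

We first need a stable form of (1.1) in dimension one. With a constant weight and $\beta=0$, the next lemma is (1.1) for $n=1$.

**Lemma 4.1.** *Let $s>0$ and $0\le\beta\le1/6$. Let $\xi$ be a nonincreasing function on $(0,1)$ with oscillation at most 1, such that $\int_0^1e^{s\xi}=e^{\ell(s)}$. Let $w$ be a positive measurable function on $(0,1)$ with $\sup w\le e^\beta\inf w$. Then*
$$\int_0^1w\,\big(\xi-b_s+3\beta^2/s\big)\ge0.$$

**Proof of Lemma 4.1.** We may assume that $\int w=1$. Then $|w-1|\le\theta$, where $\theta=e^\beta-1\le1.1\beta<1/5$.

Write $\xi=g+c$, where $c$ is constant and $g$ takes values in $[0,1]$. Put $r=r_s$, $g_0=\mathbf 1_{(0,r)}$ and $\chi(y)=(e^{sy}-1)/(e^s-1)$. Define
$$p=\int g,\qquad d=\int\chi(g)-r,\qquad\eta=\int\big(g-\chi(g)\big),\qquad v=\int g(1-g).$$
Note that $p-r=d+\eta$ and $v\le1/4$. We have $\int e^{sg}=(1+sd)(e^s-1)/s$ and $e^{\ell(s)}=e^{-sr}(e^s-1)/s$. Hence $c=-r-s^{-1}\log(1+sd)$, and
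$$\int w(\xi-b_s)=\int w(g-g_0)-s^{-1}\log(1+sd).\tag{4.2}$$

For $y$ in $[0,1]$,
$$y-\chi(y)=\frac1{e^s-1}\sum_{k\ge2}\frac{s^k}{k!}(y-y^k)\ge\Big(1-\frac s{e^s-1}\Big)y(1-y)\ge\frac s{s+2}\,y(1-y).$$
Therefore $\eta\ge sv/(s+2)$.

Next let $A=\int_0^p(1-g)=\int_p^1g$. If $0<p<1$, the monotonicity of $g$ gives $v\ge g(p)A+(1-g(p))A=A$. If $p$ is 0 or 1, then $A=0$. In both cases
$$\int|g-g_0|\le2A+|p-r|\le2v+|d|+\eta.$$
Since $\int w(g-g_0)\ge p-r-\theta\int|g-g_0|$, we deduce from (4.2) that
$$\int w(\xi-b_s)\ge\frac{sd-\theta|sd|-\log(1+sd)}s+v\Big(\frac{4s}{5(s+2)}-2\theta\Big).\tag{4.3}$$

Let $\epsilon=\theta\operatorname{sign}(d)$, and apply $\log y\le y-1$ to $y=(1-\epsilon)(1+sd)$. This shows that the numerator of the first term in (4.3) is at least
$$\epsilon+\log(1-\epsilon)\ge-\frac{\theta^2}{2(1-\theta)}\ge-\frac{5\theta^2}8.$$
The second term is nonnegative for $s\ge2$. For $s<2$ it is at least $v(s/5-2\theta)\ge-5v\theta^2/s\ge-5\theta^2/(4s)$. Thus the right side of (4.3) is at least $-15\theta^2/(8s)\ge-3\beta^2/s$. □

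Let $T$ be finite. We call a $C^2$ function $F:\mathbb R^T\to\mathbb R$ *$\lambda$-admissible* if $\partial_tF>0$ for all $t$, $\partial_s\partial_tF\le0$ for $s\ne t$, and
$$\big|\log\partial_tF(y+y')-\log\partial_tF(y)\big|\le\lambda^{-1}\max_{s\in T}y'_s\tag{4.4}$$
for all $t\in T$, $y\in\mathbb R^T$ and $y'\in[0,\infty)^T$.

**Lemma 4.2.** *Let $Z\in\mathcal Z(\Delta)$, and let $F$ be $\lambda$-admissible with $\lambda\ge6\bar\Delta$. Then*
$$\mathbb EF(Z,\dots,Z)\ge\mathbb EF\Big(\Big(S(t)-\delta_Z(t)-\frac{3\sigma_n^2}{t\lambda^2}\Big)_{t\in T}\Big).$$

**Proof of Lemma 4.2.** We use a different decomposition of $Z$ for each $t$. Set
$$V_k(t)=t^{-1}\log\mathbb E\big(e^{tZ}\mid X_1,\dots,X_k\big),\qquad Y_k(t)=V_k(t)-V_{k-1}(t)+t^{-1}\ell(\Delta_kt),$$
where the conditional expectation is computed by integrating out the remaining variables. The sum over $k$ telescopes, so
$$Z=-\delta_Z(t)+Y_1(t)+\dots+Y_n(t)\quad\text{for every }t\in T.\tag{4.5}$$
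For fixed $X_1,\dots,X_{k-1}$, the variable $Y_k(t)$ is a function of $X_k$ with oscillation at most $\Delta_k$. The conditional mean of $e^{tY_k(t)}$ is $e^{\ell(\Delta_kt)}$.

Take the $U_i$ independent of the $X_i$, and put
$$Y_k'(t)=\Delta_kb_{\Delta_kt}(U_k)-\frac{3\Delta_k^2}{t\lambda^2}.$$
We regard $Y_k$, $Y'_k$ and $\delta_Z$ as vectors indexed by $T$, and we replace $Y_n,Y_{n-1},\dots,Y_1$ in (4.5) by $Y'_n,Y'_{n-1},\dots,Y'_1$, in this order. It suffices to show that no replacement increases the expectation of $F$.

At step $k$, condition on $X_1,\dots,X_{k-1}$ and $U_{k+1},\dots,U_n$. This fixes the vector $y=-\delta_Z+\sum_{j<k}Y_j+\sum_{j>k}Y'_j$. We must prove that, conditionally,
$$\mathbb EF(y+Y_k)\ge\mathbb EF(y+Y'_k).\tag{4.6}$$
Let $\xi_t$ be the nonincreasing function on $(0,1)$ with the conditional law of $Y_k(t)/\Delta_k$. Put $\beta=\Delta_k/\lambda$ and $\zeta_t=b_{\Delta_kt}-3\beta^2/(\Delta_kt)$, so that $Y'_k=\Delta_k\zeta(U_k)$. By (4.1), the left side of (4.6) minus the right side is at least
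$$\int_0^1\big(F(y+\Delta_k\xi(u))-F(y+\Delta_k\zeta(u))\big)du=\Delta_k\sum_{t\in T}\int_0^1\!\!\int_0^1w_{t,\alpha}(u)\big(\xi_t(u)-\zeta_t(u)\big)\,du\,d\alpha,$$
where
$$w_{t,\alpha}(u)=\partial_tF\big(y+\Delta_k(\alpha\xi(u)+(1-\alpha)\zeta(u))\big).$$
Every coordinate of $\alpha\xi+(1-\alpha)\zeta$ is nonincreasing, with oscillation at most 1. Hence (4.4) gives $\sup w_{t,\alpha}\le e^\beta\inf w_{t,\alpha}$. By Lemma 4.1 with $s=\Delta_kt$, each inner integral is nonnegative. This proves (4.6). □

**Proof of Theorem 3.1.** For (a), let $\lambda\ge6\bar\Delta$ and take
$$F(y)=\lambda\log\sum_{t\in T}e^{y_t/\lambda}.\tag{4.7}$$
Its mixed derivatives are negative, and $\log\partial_tF(y)=y_t/\lambda-F(y)/\lambda$. When $y'\ge0$ is added to $y$, both $y_t/\lambda$ and $F(y)/\lambda$ increase by an amount between 0 and $\max_sy'_s/\lambda$. So $F$ is $\lambda$-admissible. Since $F(y)\ge\max_ty_t$ and $\mathbb EF(Z,\dots,Z)=\lambda\log m$, Lemma 4.2 yields
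$$\mathbb E\max_{t\in T}\big(S(t)-\delta_Z(t)\big)\le\lambda\log m+\frac{3\sigma_n^2}{\tau\lambda^2}.$$
For $m=1$, let $\lambda\to\infty$. For $m\ge2$, choose $\lambda=6\bar\Delta+(6\sigma_n^2/(\tau\log m))^{1/3}$ and note that $\frac32\,6^{1/3}<3$.

For (b), take
$$F(y)=1-\frac1{1+\Sigma(y)},\quad\text{where}\quad\Sigma(y)=\sum_{t\in T}\exp\Big(\frac{y_t-z+u/2}{2\lambda}\Big).$$
The mixed derivatives are again negative. Up to an additive constant, $\log\partial_tF(y)$ equals $y_t/(2\lambda)-2\log(1+\Sigma(y))$, so (4.4) follows as before. Furthermore $0\le F\le1$. If $\max_ty_t\ge z$, then $F(y)\ge1-e^{-u/(4\lambda)}$. If $Z<z-u$, then $F(Z,\dots,Z)\le me^{-u/(4\lambda)}$. Inserting these bounds in Lemma 4.2 gives (b). □

**Proof of Proposition 3.1.** As a function of $(U_1,\dots,U_n)$, each $S(t)-a(t)$ is lower semicontinuous and has differences bounded by $\Delta$. Both properties pass to the supremum, which is finite. Hence $Z\in\mathcal Z(\Delta)$. Moreover
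$$Z\ge S(t)-a(t)-\mathbb EM_a\quad\text{for }t\in T,\tag{4.8}$$
and (a) follows because $\log\mathbb Ee^{tS(t)}=L(t)$.

For (b), we must show that $\mathbb EM_0\le2\sigma_n$. By symmetrization with independent random signs $\epsilon_i$,
$$\mathbb EM_0\le2\,\mathbb E\sup_{t>0}\sum_i\epsilon_i\Delta_i\mathbf 1_{U_i<r_{\Delta_it}}.$$
Given the $U_i$, the sets $\{i:U_i<r_{\Delta_it}\}$ are nested. So the supremum is at most the largest partial sum of the $\epsilon_i\Delta_i$, taken in some fixed order and including the empty sum. By Lévy's inequality, its mean is at most $\mathbb E|\sum_i\epsilon_i\Delta_i|\le\sigma_n$. □

For the rest of the paper, all the diameters equal 1. By the theorem of Komlós, Major and Tusnády [6], $N_n$ and $B$ can be coupled so that
$$\mathbb E\sup_{0\le r\le1}\big|N_n(r)-nr-\sqrt nB(r)\big|\le C\log(n+1),\tag{4.9}$$
with an absolute constant $C$. The next lemma bounds the tail deficits of our examples.

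**Lemma 4.3.** *Fix $t>0$ and $A>0$. Let $Z$ be as in Proposition 3.1, with $t\in T$ and $a(t)+\mathbb EM_a\le A\sqrt n$. Then, as $n\to\infty$,*
$$\rho_Z(t)\le a(t)+\mathbb EM_a+O(\log n),$$
*where the implied constant depends only on $t$ and $A$.*

**Proof of Lemma 4.3.** Put $y=a(t)+\mathbb EM_a$. Taking expectations in (4.8) shows that $y\ge0$. Let
$$q_t=\frac{r_te^t}{1+r_t(e^t-1)},\qquad H(q)=q\log\frac q{r_t}+(1-q)\log\frac{1-q}{1-r_t}.$$
Since $r_t$ maximizes $\gamma(\cdot,t)$, we have $x_t=q_t-r_t$. Direct substitution gives $H(q_t)=\ell^*(x_t)$ and $H'(q_t)=t$.

Let $k=\lceil nq_t+y\rceil$, which is less than $n$ for large $n$. The binomial law with parameters $n$ and $k/n$ has its mode at $k$, so it gives $k$ a mass at least $1/(n+1)$. With (4.8), this yields
$$\mathbb P(Z\ge nx_t)\ge\mathbb P(N_n(r_t)=k)\ge(n+1)^{-1}e^{-nH(k/n)}.$$
Finally, Taylor's formula gives $nH(k/n)=n\ell^*(x_t)+ty+O(1)$. □

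**Proof of Theorem 2.1.** Assume (iii), and apply Proposition 3.1 to the function $\sqrt n\,a$. By (4.9), $\mathbb EM_{\sqrt na}\le C\log(n+1)$, so Lemma 4.3 gives (i). Statement (i) implies (ii) for the same sequence, since $\delta_Z\le\rho_Z$.

Now let $(Z_n)$ satisfy (ii). Letting $t\to0$ in $\log\mathbb Ee^{tZ_n}\le nt^2/8$ gives $\mathbb EZ_n^2\le n/4$. Hence $Z_n/\sqrt n$ is tight and uniformly integrable. Let $G$ be any subsequential limit in law. Then $\mathbb EG=0$.

Fix a nonempty finite set $T'\subset T$, a real $z$ and $\epsilon>0$. Apply Theorem 3.1(b) to $T'$, with threshold $z\sqrt n$, with $u=\epsilon\sqrt n$ and with $\lambda=6n^{1/3}$. The exponential term tends to 0. For large $n$,
$$\delta_{Z_n}(t)+\frac{3n}{t\lambda^2}\le(a(t)+\epsilon)\sqrt n\quad\text{for all }t\in T'.$$
By (4.9) and the portmanteau theorem,
$$\mathbb P(G\ge z-\epsilon)\ge\mathbb P\Big(\max_{t\in T'}\big(B(r_t)-a(t)\big)>z+\epsilon\Big).$$
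The set $\{(r_t,a(t)):t\in T\}$ has a countable dense subset, and $B$ is continuous. We can therefore let $T'$ increase so that the maximum tends to $G_a$. Letting $\epsilon\to0$ afterwards, we get $\mathbb P(G\ge z)\ge\mathbb P(G_a>z)$ for all $z$.

Thus $G$ stochastically dominates $G_a$. In particular $\mathbb EG_a\le\mathbb EG=0$, which is (iii). If $\mathbb EG_a=0$, the two laws are ordered and have the same mean, so they coincide. This holds for every subsequential limit, which completes the proof of (b). □

**Proof of Corollary 2.1.** We first check (2.3). Let $z>0$. Given $B(1/2)=y\le z$, the bridge reaches $z$ on $[0,1/2]$ with probability $e^{-4z(z-y)}$. Since $B(1/2)$ has law $N(0,1/4)$,
$$\mathbb P\Big(\sup_{[0,1/2]}B\ge z\Big)=\mathbb P\big(B(1/2)\ge z\big)+\tfrac12e^{-2z^2}.$$
Integration over $z>0$ gives the value of $\kappa$.

For (a), choose a finite set $T$ with $\mathbb E\max_{t\in T}B(r_t)>c$. Then apply (3.2) and (4.9), noting that $\varepsilon_T=O(n^{1/3})$.

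For (b), observe that $K_n=M_0$ with $T=(0,\infty)$, and that $\mathbb EK_n=\kappa\sqrt n+O(\log n)$ by (4.9). Then apply Proposition 3.1(a) and Lemma 4.3.

The limit in (c) follows from (a) and (b). The convergence in law is Theorem 2.1(b) with $T=(0,\infty)$ and $a=\kappa$. □

**Proof of Corollary 2.2.** By Theorem 2.1(b) with $T=\{t\}$, the law $N(0,v)$ stochastically dominates $N(-a,r_t(1-r_t))$ for some finite $a$. The right tails force $v\ge r_t(1-r_t)$, and the left tails force the reverse inequality. The last assertion follows because $\delta_Z\le\rho_Z$ and $t\mapsto r_t(1-r_t)$ is injective. □

## 5 Inequalities involving two levels

For two levels the Gaussian problem can be solved explicitly. Lemma 4.2 also covers levels that approach each other, or the endpoints, as $n$ grows. Let $\Phi$ be the standard normal distribution function, and let $I=\Phi'\circ\Phi^{-1}$ be the Gaussian isoperimetric function.

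**Theorem 5.1.** *Let $0<s<t$ and $h=r_s-r_t$. For fixed $s$ and $t$, the expansion (1.4) holds with*
$$c(s,t)=(s+t)\,I\Big(\frac s{s+t}\Big)\sqrt{h(1-h)}.\tag{a}$$
*Set $\mu=\min(\sqrt{nh},\,nsh^2)$. Then, for all $n\ge1$ and all $0<s<t$,*
$$10^{-4}\mu\le\inf_{Z\in\mathcal Z_n}\big(\delta_Z(s)+\delta_Z(t)\big)\le2\mu.\tag{b}$$

**Remark 5.1.** In (b), the order $nsh^2$ is reached by one binomial variable, and the order $\sqrt{nh}$ by the maximum of two. For fixed $s$, the transition occurs when $t-s$ is of order $n^{-1/3}$. For $t=2s\to0$ we have $h\sim s/12$. The transition then occurs when $s$ is of order $n^{-1/5}$, which corresponds to deviations $nx_s$ of order $n^{4/5}$.

**Example 5.1.** For $s=1$ and $t=2$, the levels are $x_1\simeq0.243$ and $x_2\simeq0.451$, and $c(1,2)\simeq0.29$.

**Proof of Theorem 5.1.** Put $\alpha=s/(s+t)$ and $J=I(\alpha)\sqrt{h(1-h)}$. By (2.2), part (a) is equivalent to
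$$\inf_{Z\in\mathcal Z_n}\big(\alpha\rho_Z(s)+(1-\alpha)\rho_Z(t)\big)=J\sqrt n+O(n^{1/3}).\tag{5.1}$$
The variable $D=B(r_s)-B(r_t)$ has law $N(0,h(1-h))$. Define $d$ by $\mathbb P(D\ge d)=\alpha$, so that $\mathbb E(D\mathbf 1_{D\ge d})=J$. For any reals $a_1$ and $a_2$,
$$\mathbb E\max\big(B(r_s)-a_1,\,B(r_t)-a_2\big)\ge J-\alpha a_1-(1-\alpha)a_2.\tag{5.2}$$
To see this, bound the maximum below by its first entry on $\{D\ge d\}$ and by its second entry elsewhere. Equality holds when $a_1-a_2=d$.

Apply (5.2) with $a_1=\delta_Z(s)/\sqrt n$ and $a_2=\delta_Z(t)/\sqrt n$. Together with (4.9) and Theorem 3.1(a), it gives
$$\alpha\delta_Z(s)+(1-\alpha)\delta_Z(t)\ge J\sqrt n-O(n^{1/3}),$$
uniformly in $Z$. This proves the lower bound in (5.1).

For the upper bound, use Proposition 3.1 with $T=\{s,t\}$, $a(s)=d\sqrt n$ and $a(t)=0$. The equality case of (5.2) and (4.9) give $\mathbb EM_a=(J-\alpha d)\sqrt n+O(\log n)$. By Lemma 4.3, the resulting variable satisfies $\alpha\rho_Z(s)+(1-\alpha)\rho_Z(t)\le J\sqrt n+O(\log n)$. This proves (a).

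We turn to (b). The variable $W=S(s)-S(t)$ is centered binomial, with variance $v=nh(1-h)\ge nh/2$. The upper bound comes from three choices of $Z$.

- Proposition 3.1 with $T=\{s,t\}$ and $a=0$ gives $\delta_Z(s)+\delta_Z(t)\le2\,\mathbb EM_0=\mathbb E|W|\le\sqrt{nh}$.
- If $sh\le1/2$, take $Z=S(t)$. By (3.3), the sum of the deficits is $(n/s)(-sh-\log(1-sh))\le nsh^2$.
- If $sh>1/2$, take $Z=S(s)$. By (3.3), the sum is $(n/t)(th-\log(1+th))\le nh\le2nsh^2$.

For the lower bound, let $\lambda\ge\max(6,\sqrt v)$. Up to an additive constant, the function (4.7) for $T=\{s,t\}$ is
$$\frac{y_s+y_t}2+\lambda\log\cosh\frac{y_s-y_t}{2\lambda}.$$
Lemma 4.2 therefore shows that, for some real $c$ depending on $Z$ and $\lambda$,
$$\delta_Z(s)+\delta_Z(t)\ge2\lambda\,\mathbb E\log\cosh\frac{W-c}{2\lambda}-\frac{6n}{s\lambda^2}.\tag{5.3}$$
Let $W'$ be an independent copy of $W$. Then $\mathbb E(W-W')^2=2v$ and $\mathbb E(W-W')^4\le2v+12v^2$. The function $\log\cosh$ is even and convex, and $\log\cosh y\ge y^2/2-y^4/12$. Hence
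$$\mathbb E\log\cosh\frac{W-c}{2\lambda}\ge\mathbb E\log\cosh\frac{W-W'}{4\lambda}\ge\frac v{16\lambda^2}-\frac{2v+12v^2}{3072\lambda^4}\ge\frac v{18\lambda^2}.$$
With the choice $\lambda=\max(6,\sqrt v,108n/(sv))$, inequality (5.3) gives
$$\delta_Z(s)+\delta_Z(t)\ge\frac v{18\lambda}=\frac1{18}\min\Big(\frac v6,\ \sqrt v,\ \frac{sv^2}{108n}\Big).$$
Since $v\ge nh/2$ and $sh\le sr_s\le1$, each of the three terms is at least $\mu/432$. As $18\cdot432<10^4$, this proves (b). □

## References

[1] Alon, N., Boppana, R. and Spencer, J. An asymptotic isoperimetric inequality. *Geom. Funct. Anal.* **8** (1998), 411–436.

[2] Bahadur, R. R. *Some limit theorems in statistics.* SIAM, Philadelphia, 1971.

[3] Bentkus, V. On measure concentration for separately Lipschitz functions in product spaces. *Israel J. Math.* **158** (2007), 1–17.

[4] Chatterjee, S. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.

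[5] Dzindzalieta, D. Extremal Lipschitz functions in the deviation inequalities from the mean. arXiv:1205.6300, 2012.

[6] Komlós, J., Major, P. and Tusnády, G. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** (1975), 111–131.

[7] Lorentz, G. G. An inequality for rearrangements. *Amer. Math. Monthly* **60** (1953), 176–179.

[8] McDiarmid, C. On the method of bounded differences. In *Surveys in combinatorics*, London Math. Soc. Lecture Note Ser. **141** (1989), 148–188.

[9] Owhadi, H., Scovel, C., Sullivan, T. J., McKerns, M. and Ortiz, M. Optimal uncertainty quantification. *SIAM Rev.* **55** (2013), 271–345.

[10] Pinelis, I. On normal domination of (super)martingales. *Electron. J. Probab.* **11** (2006), 1049–1070.

[11] Reeve, H. W. J. A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651, 2024.

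[12] Rio, E. On McDiarmid's concentration inequality. *Electron. Commun. Probab.* **18** (2013), no. 44, 1–11.

[13] Slepian, D. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* **41** (1962), 463–501.

[14] Tchen, A. H. Inequalities for distributions with given marginals. *Ann. Probab.* **8** (1980), 814–827.

[15] Yu, L. Exact exponents for concentration and isoperimetry in product Polish spaces. arXiv:2205.07596, 2022.
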